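# How much can a noisy recurrent network remember? Sharp limits in terms of the Lipschitz constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Ribeiro et al. (2020) relate the information kept by a recurrent neural network (RNN) to the Lipschitz constant $L$ of its state transition, and suggest that output feedback may give long-term memory to contractive models. We determine how far these ideas can be taken when the state is perturbed by isotropic Gaussian noise. Without feedback, no $L$-Lipschitz recurrence keeps more information about its initial state than the linear map $x\mapsto Lx$. Now suppose that one of $q\ge2$ tokens is fed back at each step and that the initial state has signal-to-noise ratio $S$ per neuron. The number of nats that $d$ neurons can hold for a polynomial number $N\ge d$ of steps is then, to leading order,
$$
\frac{\log q\,\log d}{2\log(1/L)},\qquad \sqrt{2dS\log q},\qquad \frac d2\log\big(1+(1-L^{-2})S\big)
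$$
for $L<1$, $L=1$ and $L>1$, respectively. Each limit is approached by general Lipschitz networks with states of norm $O(\sqrt d)$. If all states must obey the same power bound as the initial one, the third formula remains correct to within one bit per neuron.

## 1 Introduction

A recurrent network with a small Lipschitz constant is easier to train. Stable RNNs (Miller and Hardt, 2019) are designed to keep this constant below one, and unitary or orthogonal RNNs (Arjovsky et al., 2016) to keep it at one. Ribeiro et al. (2020) analyse both sides of this choice. Their bounds on the smoothness of the cost are constant, polynomial or exponential in the sequence length, according to whether $L<1$, $L=1$ or $L>1$. They also argue, through an entropy inequality and a study of attractors, that the same three cases govern memory. Finally, they point out that a contractive model may regain attractors at inference, when its outputs are fed back.

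These arguments leave open how much memory a given $L$ buys, and how much of it feedback can replace. We answer both questions for networks with Gaussian state noise. The impossibility results come from one inequality, which compares an arbitrary nonlinear network with a single Gaussian channel. Three constructions show that its consequences cannot be improved, even in the leading constant. In particular, token feedback does give long-term memory to networks with $L<1$ and $L=1$, but only of order $\log d$ and $\sqrt d$. Memory proportional to the width requires $L>1$, and we find the least value of $L$ for each rate.

## 2 Recurrent neural networks with noise

Norms are Euclidean and logarithms are natural. We study
$$
v_t=x_t+\sigma z_t,\qquad o_t=g_t(v_t)\in\{1,\dots,q\},\qquad x_{t+1}=f_t(v_t,o_t). \tag{1}
$$
Here $x_t\in\mathbb R^d$, $\sigma>0$, and the $z_t$ are independent standard Gaussian vectors. Each map $f_t(\cdot,o)$ is $L$-Lipschitz, with $L>0$. The readouts $g_t$ are arbitrary measurable maps, and $q=1$ means that there is no feedback. Thus $L$ is the constant seen under teacher forcing, and the closed loop may be discontinuous. The dependence on $t$ accounts for external inputs.

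A random message $m\in\{1,\dots,M\}$, independent of the noise, is written as $x_0=c_m$. We call $(c_i)$ the *codebook*. We measure what an observation $Y$ says about $m$ by the mutual information $I(m;Y)$ and by the best recall accuracy
$$
\operatorname{acc}(m\mid Y)=\mathbb E\max_i\mathbb P(m=i\mid Y).
$$
The letter $z$ denotes a standard Gaussian vector independent of $m$, and $\Pi_\Omega$ is the projection onto a closed convex set $\Omega$.

## 3 Information in a noisy recurrent network

### 3.1 From entropy to mutual information

Ribeiro et al. (2020, Section 3.1) state that the differential entropy of the noiseless state satisfies $H_{t+1}\ge H_t+d\log L$. Their change of variables in fact gives the reverse inequality. For instance, $(x_1,x_2)\mapsto(x_1,x_2/2)$ has $L=1$ and lowers the entropy by $\log 2$.

Neither direction limits recall, because a noiseless one-to-one map loses no information, however contractive it is. With noise, the Lipschitz constant does impose a limit.

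### 3.2 The linear network is extremal

Define
$$
\sigma_N^2=\sigma^2\sum_{k=0}^{N-1}L^{-2k}.
$$

**Theorem 1 (comparison with a Gaussian channel).** *For every network (1), every finite codebook, every distribution of $m$ and every $N\ge1$,*
$$
\begin{aligned}
I(m;x_N)&\le I(m;x_0+\sigma_Nz)+N\log q,\\
\operatorname{acc}(m\mid x_N)&\le q^N\operatorname{acc}(m\mid x_0+\sigma_Nz).
\end{aligned}
$$
*For $q=1$, both are equalities when $f_t(v)=Lv$.*

*Proof.* See Section A.2.

Suppose that $\|c_i\|^2\le dP$, and put $S=P/\sigma^2$. Since $m\to x_k\to x_N$ is a Markov chain, Theorem 1 and the capacity formula for the Gaussian channel give
$$
I(m;x_N)\le\min_{1\le k\le N}\Big[k\log q+\frac d2\log\Big(1+\frac P{\sigma_k^2}\Big)\Big]. \tag{2}
$$
Without feedback, this bound decays exponentially for $L<1$ and as $1/N$ for $L=1$. For $L>1$ it tends to $dC$, where
$$
C=\frac12\log\Big(1+\frac{P}{\sigma_\infty^2}\Big)=\frac12\log\big(1+(1-L^{-2})S\big).
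$$

**Remark (other randomness).** We may condition on any randomness that is independent of $m$ and $(z_t)$. Hence (2) also covers random distractor inputs and sampled tokens.

## 4 Capacity of long-term memory

For $L>1$, the linear network attains (2) by letting its state diverge. We now ask what can be done with bounded states. Fix $L,P,\sigma,q$ and a polynomially bounded horizon $N=N(d)\ge d$. All limits are taken as $d\to\infty$.

**Definition 1 (long-term memory).** A *memory of size* $M=M(d)$ is a sequence of networks (1) and codebooks with $\|c_i\|^2\le dP$, such that $\operatorname{acc}(m\mid x_N)\to1$ for uniform $m$. It has *state power* $Q$ if every $f_t$ takes its values in the ball of radius $\sqrt{dQ}$ about the origin.

### 4.1 Example: attractors from a projection

Let $\Omega$ be the convex hull of a large ball and of $M$ points outside it, one in the direction of each codeword. This body is a ball with $M$ spikes. Consider
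$$
f(v)=\Pi_\Omega(Lv). \tag{3}
$$
Near the origin, (3) is the extremal linear network. By the time the state reaches the boundary of $\Omega$, it is large compared with the fresh noise. It then climbs a spike and stops at the tip, which is an attracting fixed point. With suitable proportions, this network reaches the correct tip at every rate below $C$.

### 4.2 Theoretical results

Let
$$
K(d)=\begin{cases}
\dfrac{\log q\,\log d}{2\log(1/L)}&\text{if }L<1,\ q\ge2,\\[2mm]
\sqrt{2dS\log q}&\text{if }L=1,\ q\ge2,\\[1mm]
dC&\text{if }L>1,\ q\ge1.
\end{cases}
$$

**Theorem 2 (capacity).** *In each of the three cases:*

*(a) Every memory satisfies $\log M\le(1+o(1))K(d)$, even if its states are unbounded.*

*(b) For every $\varepsilon>0$, there is a memory with $\log M\ge(1-\varepsilon)K(d)$ for large $d$ and with finite state power $Q=Q(\varepsilon,L,P,\sigma,q)$.*

*For $L<1$, the network in (b) is time-invariant and has $Q=P$. For $L=1$, it is time-varying. For $L>1$, it has the form (3), uses no feedback, and remains reliable for $d\le N\le e^{\kappa d}$ with some $\kappa>0$.*

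*Proof.* See Sections A.3 and A.4.

**Remark (the remaining case).** If $q=1$ and $L\le1$, then (2) gives $I(m;x_N)\le dS/(2N)$. Not even one bit can be stored once $N/d\to\infty$.

**Remark (a lower bound on the Lipschitz constant).** Holding $R$ nats per neuron, with $0<R<\frac12\log(1+S)$, requires
$$
L\ge\Big(1-\frac{e^{2R}-1}{S}\Big)^{-1/2}, \tag{4}
$$
and every larger $L$ suffices. No fixed $L$ reaches the Shannon capacity $\frac12\log(1+S)$.

## 5 Memory without spare dynamic range

The network (3) lets the state grow by a constant factor before it settles. For $L>1$, little is lost if this growth is forbidden.

**Theorem 3 (within one bit).** *Let $L>1$ and*
$$
0<R<\max\big\{C-\log(1+1/L),\ C/11\big\}.
$$
*There is a time-invariant memory without feedback, of size $\lfloor e^{dR}\rfloor$ and state power $Q=P$. It remains reliable for $N\le e^{\kappa d}$ with some $\kappa>0$.*

*Proof.* See Section A.5.

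The construction is a leaky network. Around each codeword, it acts as a linear contraction by the factor $1/L$. The next result shows that no other common linear restoring law does better at high signal-to-noise ratio.

**Theorem 4 (attractors with a common linear law).** *Let $L>1$. For each $d$, let $f:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, let $c_1,\dots,c_M$ be distinct points with $\|c_i\|^2\le dP$, and let $A$ be a matrix of spectral radius less than one. Let $m$ be uniform and let $\xi\sim\mathcal N(0,\Sigma)$ be independent of $m$, where $\Sigma=A\Sigma A^\top+\sigma^2I$ is the stationary covariance. If*
$$
\mathbb P\big(f(c_m+\xi)=c_m+A\xi\big)\to1,
$$
*then*
$$
\limsup\frac{\log M}d\le\frac12\log\Big(1+\frac{L-1}{L+1}S\Big).
$$

*Proof.* See Section A.6.

The difference between this bound and $C-\log(1+1/L)$ tends to zero as $S\to\infty$.

## 6 Discussion

The three regimes in the smoothness theorem of Ribeiro et al. correspond to memories of order $\log d$, $\sqrt d$ and $d$. Their suggestion about feedback is therefore correct, but a fixed vocabulary cannot make up for a lack of expansion. The upper bounds apply to any model that is contractive in the Euclidean norm, and to any orthogonal RNN with a 1-Lipschitz activation.

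Our examples also support their distinction between vanishing gradients and forgetting. With high probability, the network of Theorem 3 has a Jacobian of norm $1/L<1$ along the whole stored trajectory. The expansion required by (4) takes place between the attractors.

The constructions are general Lipschitz maps and, for $L\ge1$, use random codes. We do not claim that they have short descriptions or can be found by training. The exact leading constant under the restriction $Q=P$ remains open for $L\ge1$.

## 7 Related work

Bengio et al. (1994) connect robust storage in attractors with vanishing gradients. Ganguli et al. (2008) bound the Fisher memory of noisy linear networks by that of a delay line, and find memory times of order $\sqrt d$ under a limited dynamic range. Frady et al. (2018) compute the bits per neuron of particular architectures. Networks with exponentially many robust attractors are also known (Chaudhuri and Fiete, 2019). These works do not determine the capacity over all maps with a given Lipschitz constant. Polyanskiy and Wu (2016) treat chains of Gaussian channels with arbitrary power-constrained relays, and show that information eventually vanishes in fixed dimension.

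The closest results to Theorem 1 compare *two* initial states. They include Harnack inequalities proved by coupling (Arnaudon et al., 2006), privacy amplification by iteration (Feldman et al., 2018), shifted composition (Altschuler and Chewi, 2023) and shifted interpolation (Bok et al., 2024). The variance $\sigma_N^2$ and the idea of absorbing a displacement into the noise come from this literature. Averaging those bounds gives $I(m;x_N)\le dP/(2\sigma_N^2)$ without feedback. Quantising $x_0$ first gives a logarithmic bound, but still loses a constant per neuron. Theorem 1 shifts all the hypotheses at once. It is exact for every codebook when $q=1$, and it allows feedback.

For mutual information, Lemma 1 below is the finite case of the entropic Kneser–Poulsen theorem of Aishwarya and Li (2024). We do not regard the lemma as new, and include a proof by the interpolation method of Slepian (1962) and Kahane (1985). Lemma 2 is the random coding argument of Shannon (1959).

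---

# Supplementary material

## A Proofs

### A.1 Preliminary results

Let $\Phi(Y)$ denote either $-H(m\mid Y)$ or $\operatorname{acc}(m\mid Y)$. Each is the expectation of a convex function of the posterior, so processing $Y$ cannot increase it.

**Lemma 1.** *If $\|a_i-a_j\|\le\|b_i-b_j\|$ for all $i,j$, then $\Phi(a_m+z)\le\Phi(b_m+z)$ for every distribution $\pi$ of $m$.*

*Proof.* Discard the indices with $\pi_i=0$. For $s\in[0,1]$, let $e_i=(\sqrt{1-s}\,a_i,\sqrt s\,b_i)$. The Gram matrix $\Gamma$ of these vectors is affine in $s$. With $z$ standard Gaussian in the product space, put
$$
\ell_i=\pi_i\exp\big(\langle e_i,z\rangle-\Gamma_{ii}/2\big).
$$
Let $F(\ell)$ be either $\sum_i\ell_i\log(\ell_i/\sum_j\ell_j)$ or $(\sum_i\ell_i^\alpha)^{1/\alpha}$ with $\alpha>1$. Subscripts on $F$ denote partial derivatives.

In both cases $F_{ij}\le0$ for $i\ne j$. Also, $F$ is homogeneous of degree one, so $\sum_j\ell_jF_{ij}=0$. The quantities $F$, $\ell_iF_i$ and $\ell_i\ell_jF_{ij}$ are bounded in absolute value by a constant times $\sum_k\ell_k$. We may therefore differentiate and apply Gaussian integration by parts:
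$$
\begin{aligned}
\frac{\mathrm d}{\mathrm ds}\mathbb EF(\ell)
&=\frac12\sum_{i,j}\Gamma_{ij}'\,\mathbb E[\ell_i\ell_jF_{ij}]\\
&=-\frac14\sum_{i\ne j}\big(\|b_i-b_j\|^2-\|a_i-a_j\|^2\big)\,\mathbb E[\ell_i\ell_jF_{ij}]\ \ge0.
\end{aligned}
$$
The second equality uses $2\Gamma_{ij}=\Gamma_{ii}+\Gamma_{jj}-\|e_i-e_j\|^2$ and $\sum_j\ell_jF_{ij}=0$.

For the first choice of $F$, we have $\mathbb EF(\ell)=-H(m\mid e_m+z)$. For the second, $\mathbb EF(\ell)$ tends to $\mathbb E\max_i\ell_i=\operatorname{acc}(m\mid e_m+z)$ as $\alpha\to\infty$. Comparing $s=0$ with $s=1$ proves the lemma. ∎

**Lemma 2.** *Let $e_1,\dots,e_M$ be independent uniform unit vectors in $\mathbb R^d$, independent of $z$.*

*(i) For fixed $y$ and $0<\theta<\pi/2$, we have $\mathbb P(\langle e_1,y\rangle>\|y\|\cos\theta)\le\sin^{d-1}\theta$.*

*(ii) Given $R_0,\delta>0$, there is $\kappa>0$ such that the following holds for large $d$, uniformly in $R,p,s$. Suppose that $\log M\le dR$, $R\le R_0$ and $\frac12\log(1+p/s^2)\ge R+2\delta$. Then $y=\sqrt{dp}\,e_1+sz$ satisfies $\langle e_1,y\rangle>\langle e_j,y\rangle$ for all $j\ne1$, with probability at least $1-e^{-\kappa d}$.*

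*Proof.* (i) The solid cap of angle $\theta$ lies in the half-ball of radius $\sin\theta$ with the same flat face. Surface area is monotone on convex bodies, so the area of the cap is at most that of the hemisphere of radius $\sin\theta$.

(ii) Rescale so that $p+s^2=1$, and put $\rho(r)=\sqrt{1-e^{-2r}}$. Then $\sqrt p\ge\rho(R+2\delta)$. For fixed $\eta>0$, outside an event of exponentially small probability, $|\langle z,e_1\rangle|\le\eta\sqrt d$ and $\|z\|^2\le(1+\eta)d$. In that case,
$$
\langle e_1,y\rangle\ge(\sqrt p-\eta)\sqrt d,\qquad\|y\|^2\le(1+2\eta)d.
$$
The difference $\rho(R+2\delta)-\rho(R+\delta)$ has a positive minimum on $[0,R_0]$. A small $\eta=\eta(R_0,\delta)$ therefore ensures $\langle e_1,y\rangle>\rho(R+\delta)\|y\|$. By (i), the probability that some other $e_j$ satisfies this inequality is at most $e^{dR-(d-1)(R+\delta)}\le e^{R_0+\delta-\delta d}$. ∎

### A.2 Proof of Theorem 1

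Let $T(s)=s+\log q$ when $\Phi$ is the negative conditional entropy, and $T(s)=qs$ when it is the accuracy. For any variable $o$ with $q$ values,
$$
\Phi(Y,o)\le T\Phi(Y). \tag{5}
$$
For entropy, this is $I(m;o\mid Y)\le\log q$. For accuracy, it follows by guessing $o$ uniformly at random.

We prove $\Phi(x_N)\le T^N\Phi(x_0+\sigma_Nz)$ by induction on $N$, simultaneously for all networks, codebooks and priors. The case $N=1$ holds because $x_1$ is a function of $v_0$.

For the induction step, note that $\sigma_{N+1}^2=\sigma^2+\sigma_N^2/L^2$. Define
$$
\eta=\frac{\sigma^2}{\sigma_{N+1}^2},\qquad\alpha=\frac\eta\sigma,\qquad\beta=\frac{L(1-\eta)}{\sigma_N},\qquad w=\alpha c_m+z_0.
$$
The observation $w$ uses the same noise $z_0$ as the network, so $v_0=(1-\eta)c_m+\sigma w$.

Condition on $(w,o_0)$. The message has a new prior. The later noises remain standard Gaussian and independent of $m$, because $(w,o_0)$ is a function of $(m,z_0)$. Moreover, $x_1=a_m$ for the codebook
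$$
a_i=f_0\big((1-\eta)c_i+\sigma w,\ o_0\big),\qquad\|a_i-a_j\|\le L(1-\eta)\|c_i-c_j\|.
$$
Apply the induction hypothesis and then Lemma 1 under this conditioning. Since $T$ is increasing and affine, we may average over $(w,o_0)$. With a fresh Gaussian $z$, this gives
$$
\begin{aligned}
\Phi(x_{N+1})&\le\Phi(w,o_0,x_{N+1})\\
&\le T^N\Phi(w,o_0,a_m/\sigma_N+z)\\
&\le T^N\Phi(w,o_0,\beta c_m+z)\\
&\le T^{N+1}\Phi(\alpha c_m+z_0,\ \beta c_m+z),
\end{aligned}
$$
where the last step is (5). The final two observations have independent noises. They are therefore equivalent, through a sufficient statistic, to $\sqrt{\alpha^2+\beta^2}\,c_m+z$. Since $1-\eta=\sigma_N^2/(L^2\sigma_{N+1}^2)$,
$$
\alpha^2+\beta^2=\frac{\sigma^2+\sigma_N^2/L^2}{\sigma_{N+1}^4}=\frac1{\sigma_{N+1}^2}.
$$
This completes the induction.

For $f_t(v)=Lv$, we have $L^{-N}x_N=x_0+\sigma\sum_{k<N}L^{-k}z_k$, which gives equality. ∎

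### A.3 Proof of Theorem 2 (a)

Fano's inequality gives $\operatorname{acc}(m\mid x_N)\log M\le I(m;x_N)+\log2$. Since $K(d)\to\infty$, it suffices to bound (2) by $(1+o(1))K(d)$. Each choice of $k$ below satisfies $k\le d\le N$ for large $d$.

- For $L<1$, take $k=1+\lceil\log d/(2\log(1/L))\rceil$. Then $\sigma_k^2\ge d\sigma^2$, and the bound is at most $k\log q+S/2$.
- For $L=1$, take $k=\lceil\sqrt{dS/(2\log q)}\rceil$. The bound is at most $k\log q+dS/(2k)\le K(d)+\log q$.
- For $L>1$, take $k=\lceil\sqrt d\rceil$. Then $\sigma_k\to\sigma_\infty$, and the bound is $dC+o(d)$. ∎

### A.4 Proof of Theorem 2 (b)

In each case we define an *ideal trajectory* driven by the same noise, and show that the true trajectory equals it with high probability. When the codebook is random, averaging yields a deterministic codebook that does at least as well.

#### The case $L>1$

Fix $0<R<C$ and let $M=\lfloor e^{dR}\rfloor$. Define $\theta_0\in(0,\pi/2)$ by $\tan\theta_0=\sigma_\infty/\sqrt P$, so that $C=-\log\sin\theta_0$. Choose $\theta\in(\theta_0,\pi/2)$ with $R<-\log\sin\theta$, and put
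$$
\mu_0=\sqrt P\sin\theta-\sigma_\infty\cos\theta>0,\qquad\mu_*=\frac{2\sigma L}{L-1}.
$$
Choose an integer $k\ge1$ with $L^k\mu_0\ge4\mu_*$. Then choose $h$ with
$$
h\cos\theta\ge L^k(\sqrt P+2\sigma k),\qquad h\sin\theta\ge2\mu_*. \tag{6}
$$
None of these constants depends on $d$.

For the rest of this case, divide all vectors by $\sqrt d$, so that the noise becomes $\sigma z_t/\sqrt d$. Take independent uniform unit vectors $e_i$ and set $c_i=\sqrt P\,e_i$. Let $B$ be the centred ball of radius $h\cos\theta$, and let
$$
\Omega=\operatorname{conv}\big(B\cup\{he_1,\dots,he_M\}\big).
$$
The map (3) is $L$-Lipschitz and has state power $Q=h^2$.

By symmetry, assume $m=1$. The ideal trajectory $(\tilde x_t,\tilde v_t)$ uses the body with a single spike, $\Omega_1=\operatorname{conv}(B\cup\{he_1\})$, in place of $\Omega$.

*Step 1: the other spikes do not interfere.* The vector $n_t=L\tilde v_t-\tilde x_{t+1}$ lies in the normal cone of $\Omega_1$ at $\tilde x_{t+1}$. It is independent of $e_2,\dots,e_M$. By Lemma 2(i), except with probability $NM\sin^{d-1}\theta$, all $j\ne1$ and $t<N$ satisfy
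$$
\langle he_j,n_t\rangle\le h\cos\theta\,\|n_t\|=\max_{x\in B}\langle x,n_t\rangle\le\langle\tilde x_{t+1},n_t\rangle.
$$
In that case $n_t$ also lies in the normal cone of $\Omega$, so $\Pi_\Omega(L\tilde v_t)=\tilde x_{t+1}$. By induction, the two trajectories coincide.

*Step 2: projection preserves a margin.* Write $u=\langle x,e_1\rangle$ and $r=\|x-ue_1\|$, and define
$$
\mu(x)=u\sin\theta-r\cos\theta.
$$
This function is 1-Lipschitz and positively homogeneous. It is nonnegative exactly on the cone of vectors within angle $\theta$ of $e_1$. We claim that
$$
\mu(y)\ge0\quad\Longrightarrow\quad\mu(\Pi_{\Omega_1}y)=\min\{\mu(y),h\sin\theta\}, \tag{7}
$$
and that $\Pi_{\Omega_1}y=he_1$ when $\mu(y)\ge h\sin\theta$.

If $\mu(y)\ge h\sin\theta$, then $\mu(y-he_1)\ge0$. So $y-he_1$ lies in the cone above, which is the normal cone of $\Omega_1$ at $he_1$. This proves the second claim, and (7) in that case.

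Otherwise, work in the half-plane $(u,r)$ containing $y$, with the orthonormal coordinates $\mu$ and $\nu=u\cos\theta+r\sin\theta$. The part of $\Omega_1$ with $\mu\ge0$ is the triangle with $(\mu,\nu)$-vertices
$$
(0,0),\qquad(0,h\cos\theta),\qquad(h\sin\theta,h\cos\theta),
$$
and the hyperplane $\nu=h\cos\theta$ supports $\Omega_1$. The projection therefore either fixes $y$ or lowers $\nu$ to $h\cos\theta$. In both cases $\mu$ is unchanged.

*Step 3: the margin grows.* Except with probability $Ne^{-cd}$, for an absolute constant $c>0$, all $N$ noise vectors have norm at most $2\sigma$. By (6), the first $k$ projections are then inactive. So $\tilde x_k$ equals the state of the linear network, which is distributed as $L^k(c_1+\sigma_kz/\sqrt d)$.

The variable $\mu(c_1+\sigma_kz/\sqrt d)$ concentrates exponentially around $\sqrt P\sin\theta-\sigma_k\cos\theta\ge\mu_0$. Outside another exponentially unlikely event, we thus have $\mu(\tilde x_k)\ge L^k\mu_0/2\ge2\mu_*$. For $t\ge k$,
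$$
\mu(L\tilde v_t)-\mu_*\ge L\big(\mu(\tilde x_t)-2\sigma\big)-\mu_*=L\big(\mu(\tilde x_t)-\mu_*\big).
$$
By Step 2, the excess $\mu(\tilde x_t)-\mu_*$ grows geometrically until the state reaches $he_1$, and the state then stays there. This takes a number of steps independent of $d$.

Hence $x_N=he_1$, which identifies the message. Since $M\sin^{d-1}\theta$ is exponentially small, the total failure probability tends to zero for $d\le N\le e^{\kappa d}$ with $\kappa$ small. Taking $R$ close to $C$ finishes this case.

#### The case $L=1$

The message is a string $(s_1,\dots,s_n)$ of tokens. It starts in an analogue code, which the noise gradually erodes. The network copies it, one token per step, into a register that is refreshed cyclically from then on. Each copied token shortens the list of candidates, which compensates for the growing noise.

*Parameters.* Fix $0<\delta<1$, and put
$$
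b=\log q,\qquad\beta=\frac{(1+\delta)b}2,\qquad D=\Big\lceil\frac{16\beta}\delta\Big\rceil,\qquad J=\big\lfloor(dS/\beta)^{1/4}\big\rfloor,\qquad n=J^2.
$$
By the Gilbert–Varshamov bound, there is $\delta_1=\delta_1(\delta,q)>0$ such that, for large $J$, some code in $\{1,\dots,q\}^J$ has at least $q^{(1-\delta)J}$ words and corrects $\delta_1J$ errors. The messages are all concatenations of $J$ such words, which we call blocks. Thus
$$
\log M\ge(1-\delta)nb=\frac{1-\delta-o(1)}{\sqrt{1+\delta}}\sqrt{2dSb}. \tag{8}
$$
Choose $\alpha>0$ with $2e^{-\alpha^2/8}\le\delta_1/2$, and let $a=\alpha\sigma\sqrt n$.

*The network.* The state has an analogue part with $Dn$ coordinates and a register with $n$ coordinates. These fit because $n=O(\sqrt d)$. The codeword $c_i$ has analogue part $\sqrt{dP}\,e_i$, where the $e_i$ are independent uniform unit vectors in $\mathbb R^{Dn}$, and is zero elsewhere.

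The map $f_t(v,o)$ makes the following changes to $v$:

1. It overwrites register coordinate $1+(t\bmod n)$ with $ao$.
2. It sets the unused coordinates to zero, and also the analogue part if $t\ge n$.
3. It projects onto the ball of radius $\sqrt{dQ}$.

This map is 1-Lipschitz in $v$. The ideal trajectory omits the projection and uses the tokens $o_t=s_{1+(t\bmod n)}$. We construct $g_t$ so that it returns these tokens along the ideal trajectory.

*Reading the register.* Given the message, the written coordinates carry independent Gaussian errors of variance at most $n\sigma^2$. Rounding a coordinate to the nearest of $a,2a,\dots,qa$ fails with probability at most $2e^{-\alpha^2/8}\le\delta_1/2$. By Hoeffding's inequality, a complete block has more than $\delta_1J$ errors with probability at most $e^{-\delta_1^2J/2}$.

For $t<n$ there may be one incomplete block. Its written coordinates have variance at most $J\sigma^2$, so each is rounded wrongly with probability at most $2e^{-\alpha^2J/8}$.

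Since $J$ has order $d^{1/4}$ and $N$ is polynomial, a union bound applies. With probability tending to one, rounding and error correction recover $(s_1,\dots,s_{\min(t,n)})$ from $v_t$ for all $t<N$, and recover the whole message from $x_N$. This defines $g_t$ for $t\ge n$.

*Reading the analogue part.* For $t<n$, at most $q^{n-t}$ messages have the prefix read from the register. The map $g_t$ picks the one whose $e_j$ has the largest inner product with the analogue part, and outputs its token number $t+1$.

The analogue part of $v_t$ is distributed as $\sqrt{dP}\,e_m+\sigma\sqrt{t+1}\,z$. With $u=(t+1)/n$, its signal-to-noise ratio per coordinate is $dS/(Dn^2u)\ge\beta/(Du)$. Using $\log(1+x)\ge x/(1+x)$, $1/(4x)\ge1-x$ and $u+\beta/D\le2$, we get
$$
\begin{aligned}
\frac D2\log\Big(1+\frac\beta{Du}\Big)
&\ge\frac{(1+\delta)b}{4(u+\beta/D)}\\
&\ge b\Big(1-u-\frac\beta D\Big)+\frac{\delta b}8\ \ge\ b(1-u)+\frac{\delta b}{16}.
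\end{aligned}
$$
The messages with the correct prefix form a code of rate at most $b(1-u+1/n)/D\le b/D$ in dimension $Dn$. For large $d$, this is below capacity by at least $\delta b/(32D)$, uniformly in $t$. By Lemma 2(ii), all $n$ decisions are correct with probability tending to one.

*The projection is inactive.* The noiseless part of the ideal state has squared norm at most $dP+q^2\alpha^2\sigma^2n^2$. Its noise has at most $(D+1)n$ independent coordinates, each of variance at most $n\sigma^2$. At each step, the squared norm of this noise is at most $2(D+1)n^2\sigma^2$, except with probability exponentially small in $n$. Since $n^2\le dS/\beta$, a constant $Q$ suffices.

The true and ideal trajectories therefore agree with probability tending to one. Taking $\delta$ small in (8) finishes this case.

#### The case $L<1$

Let $a=\sqrt{(1-L^2)dP}/(2q)$, and let $k$ be the largest integer with $aL^{k-1}\ge\sigma\log d$. Then $k\log q=(1+o(1))K(d)$. Write a string $s\in\{1,\dots,q\}^k$ as
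$$
c_s=(as_1,\ aLs_2,\ \dots,\ aL^{k-1}s_k,\ 0,\dots,0),\qquad\|c_s\|\le\tfrac12\sqrt{dP}.
$$
Let $v^{(j)}$ denote coordinate $j$ of $v$, and let $g(v)$ be the token nearest to $v^{(k)}/(aL^{k-1})$. With $B$ the ball of radius $\sqrt{dP}$, set
$$
f(v,o)=\Pi_B\big(ao,\ Lv^{(1)},\ \dots,\ Lv^{(k-1)},\ 0,\dots,0\big).
$$
This map is $L$-Lipschitz in $v$.

The ideal trajectory omits the projection and feeds back the correct token, so it rotates the string by one place per step. Each of the first $k$ coordinates of $v_t$ then has a centred Gaussian error of variance at most $\sigma^2/(1-L^2)$. The probability that one of these $kN$ errors exceeds $(\sigma\log d)/3$ in absolute value is at most
$$
2kN\exp\big(-(1-L^2)(\log d)^2/18\big)\to0.
$$
Otherwise, every token is read correctly and the state has norm at most $\frac12\sqrt{dP}+\sigma\sqrt k\log d\le\sqrt{dP}$. So the two trajectories agree. Rounding $x_N$ and undoing the rotation recovers $s$. ∎

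### A.5 Proof of Theorem 3

First suppose that $0<R<C-\log(1+1/L)$. This implies $P>\sigma_\infty^2/L^2$. Put $\tau=(1+1/L)\sigma_\infty$. Since $\tau^2-\sigma_\infty^2/L^2\ge\sigma_\infty^2$,
$$
\frac12\log\Big(1+\frac{P-\sigma_\infty^2/L^2}{\tau^2}\Big)\ge\frac12\log\frac{P+\sigma_\infty^2}{\tau^2}=C-\log(1+1/L).
$$
We can therefore choose $0<p<P-\sigma_\infty^2/L^2$ with $R<\frac12\log(1+p/\tau^2)$.

Take $\lfloor e^{dR}\rfloor$ codewords $c_i=\sqrt{dp}\,e_i$ with independent uniform directions. Let $\Omega$ be their convex hull and $B$ the ball of radius $\sqrt{dP}$. Define
$$
f(v)=\Pi_B\Big(\frac vL+\Big(1-\frac1L\Big)\Pi_\Omega\big((L+1)v\big)\Big).
$$
Its Lipschitz constant is at most $1/L+(1-1/L)(L+1)=L$.

The ideal trajectory is $v_t=c_m+\xi_t$ and $x_{t+1}=c_m+\xi_t/L$, where $\xi_0=\sigma z_0$ and $\xi_{t+1}=\xi_t/L+\sigma z_{t+1}$. Thus $\xi_t\sim\mathcal N(0,\sigma_{t+1}^2I)$. The true trajectory agrees with it as long as two conditions hold.

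The first condition is $\Pi_\Omega((L+1)v_t)=c_m$. Since $(L+1)v_t-c_m=L(c_m+(1+1/L)\xi_t)$, it is equivalent to
$$
\big\langle c_j-c_m,\ c_m+(1+1/L)\xi_t\big\rangle\le0\quad\text{for all }j.
$$
The noise here has variance at most $\tau^2$ per coordinate. By Lemma 2(ii), the condition fails with exponentially small probability, uniformly in $t$.

The second condition is $\|c_m+\xi_t/L\|^2\le dP$. It also fails with exponentially small probability, because $p+\sigma_\infty^2/L^2<P$.

A union bound covers $e^{\kappa d}$ steps. Finally, Lemma 2(ii) recovers $m$ from $x_N=c_m+\xi_{N-1}/L$.

It remains to obtain the rates below $C/11$. Put $x=P/\sigma_\infty^2$, so that $C\le x/2$. If $x\ge15$, then $C\ge\log4$ and $C-\log(1+1/L)\ge C/2$. If $x<15$, let $\gamma=x/15$. Apply the construction to $\lfloor\gamma d\rfloor$ coordinates with power $P/\gamma$, and set the other coordinates to zero. This achieves every rate per neuron below
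$$
\gamma(\log4-\log2)=\frac{x\log2}{15}\ge\frac{2\log2}{15}\,C>\frac C{11}.\qquad∎
$$

### A.6 Proof of Theorem 4

Fix $\lambda>L$. Since $f/\lambda$ is a strict contraction, $\varphi(v)=v-f(v)/\lambda$ is a homeomorphism of $\mathbb R^d$. Define
$$
W=(1-1/\lambda)c_m+(I-A/\lambda)\xi.
$$
On the event in the hypothesis, $W=\varphi(v)$ for $v=c_m+\xi$. From $W$ we can then recover $v$, and hence $c_m=(I-A)^{-1}(f(v)-Av)$. Thus $\operatorname{acc}(m\mid W)\to1$.

Expanding both sides and using $\Sigma-A\Sigma A^\top=\sigma^2I$ gives
$$
(I-A/\lambda)\Sigma(I-A/\lambda)^\top=(1-\lambda^{-2})\sigma^2I+(A-I/\lambda)\Sigma(A-I/\lambda)^\top.
$$
So $W/(1-1/\lambda)$ is distributed as $c_m$ plus isotropic Gaussian noise of variance $\sigma^2(\lambda+1)/(\lambda-1)$, plus further independent noise. It follows that
$$
I(m;W)\le\frac d2\log\Big(1+\frac{\lambda-1}{\lambda+1}S\Big).
$$
Apply Fano's inequality, let $d\to\infty$, and then let $\lambda\downarrow L$. ∎
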